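# Scale-Free Bandits with Outliers (the price is an iterated logarithm)

Claude

*Autonomous unpublished manuscript*

## Abstract

With full information, an online learner can tolerate $k$ outlier rounds of arbitrary size at an additive cost of order $k$, without knowing the scale of the other rounds. With bandit feedback, a learner can adapt to an unknown scale for free, provided there are no outliers. We determine what the two requirements cost together. We introduce *Beacon*, an algorithm for $K$ arms and $T$ rounds that has a filtering and a learning component. The filter is a cascade of order statistics, in which each level checks the scale reported by the previous one at an exponentially higher sampling rate. The learner runs a standard bandit algorithm on the filtered losses. In units of the unknown inlier scale, Beacon has regret $O(\sqrt{KT}+k\log^*T)$. The iterated logarithm is necessary: with two arms and $k=\lceil\sqrt T\rceil$, the minimax regret is $\Theta(\sqrt T\log^*T)$. Our refined upper and lower bounds match for all $k$ and $T$ when $K$ is fixed, and are within a factor $O(\log^*K)$ in general. If outliers can be chosen after seeing the learner's action, we show that the minimax regret is $\Theta(\min\{T,\sqrt{(k+1)KT}\})$ for all parameters.

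## 1. Introduction

Bandit algorithms learn from measured quantities such as revenues, latencies or validation errors. Their analysis usually assumes that these quantities lie in a known interval (Auer et al., 2002; Audibert & Bubeck, 2010). In practice the interval is rarely known. Some measurements are also wrong by orders of magnitude, because of faults or fraud.

The *robust regret* of van Erven et al. (2021) captures both issues. Up to $k$ unidentified rounds are outliers. Regret is counted on the other rounds, and must be proportional to their unknown scale $G$, however large the outliers are. For online convex optimization with gradient feedback, van Erven et al. showed that the optimal robust regret is of order $G(\sqrt T+k)$.

Under bandit feedback, the two issues have been treated separately. Scale-free algorithms achieve the optimal regret $O(G\sqrt{KT})$ without knowing $G$ (Chen & Zhang, 2024), but their $G$ is the largest loss overall, so one outlier voids the guarantee. If $G$ is known, clipping the observations to $[-G,G]$ gives robust regret $O(G(\sqrt{KT}+k))$. To our knowledge, no bound was known for adversarial bandits with both outliers and an unknown scale.

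The difficulty comes from an arm that is usually slightly worse than the others but occasionally pays a huge reward. If this happens at most $k$ times, the rewards may be outliers, and the learner must avoid the arm. If it happens much more often, the learner must play the arm. Yet the learner can count these rewards only by playing the arm. Waiting to see $k+1$ of them leads to regret of order $\sqrt{kKT}$.

We present an algorithm, *Beacon*, and lower bounds that locate the minimax robust regret $V_{\rm blind}$, measured in units of $G$. Let $\log^*x=0$ for $x\le1$ and $\log^*x=1+\log^*(\log_2x)$ otherwise. For $0\le x\le T$, put
$$\Lambda(x)=1+\log^*T-\log^*x .$$
We prove, for universal constants $c,C>0$, that
$$c\Big(\sqrt{KT}+k\,\Lambda\big(\tfrac{k^2}{T}\big)\Big)\;\le\;V_{\rm blind}\;\le\;C\Big(\sqrt{KT}+k\,\Lambda\big(\tfrac{k^2}{KT}\big)\Big).\tag{1}$$

The natural guess $\sqrt{KT}+k$ is therefore false, but by at most an iterated logarithm. With two arms and $\sqrt T$ outliers the value is $\Theta(\sqrt T\log^*T)$. It drops to $\Theta(\sqrt T)$ if we remove any one of the three difficulties: bandit feedback, the unknown scale, or the outliers.

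We also solve the problem for an adversary that places its outliers after seeing the action. In that case the value is $\Theta(\min\{T,\sqrt{(k+1)KT}\})$, so the cost of outliers becomes multiplicative.

## 2. Learning Model

The learner knows the number of arms $K\ge2$, the horizon $T\ge K$ and the outlier budget $k\in\{0,\dots,T\}$. The adversary secretly fixes a scale $G>0$ and clean loss vectors $y_1,\dots,y_T\in[-G,G]^K$.

In round $t$, the learner draws an arm $A_t$ and receives a real number $Z_t$. At most $k$ rounds are *outliers*, in which $Z_t$ is arbitrary. The other rounds form the set $S$ of *inliers*, in which $Z_t=y_t(A_t)$. The learner is never told which rounds are outliers.

**Definition 1** (Adversaries). *A* blind *adversary knows the past and acts before $A_t$ is drawn. It decides whether $t$ is an outlier and fixes $\ell_t\in\mathbb R^K$, with $\ell_t=y_t$ on inliers. The learner receives $Z_t=\ell_t(A_t)$. A* targeted *adversary also sees $A_t$ before it decides.*

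**Definition 2** (Robustness). *A learner is $R$-robust against a type of adversary if, for every such adversary, every $G$ and every arm $a$,*
$$\mathbb E\sum_{t\in S}\big(y_t(A_t)-y_t(a)\big)\le RG.$$
*The infima of the achievable $R$ are denoted by $V_{\rm blind}$ and $V_{\rm targ}$.*

For a fixed sequence $\ell_1,\dots,\ell_T$, blind robustness applies to every set $S$ of at least $T-k$ rounds, with $G=\max_{t\in S}\|\ell_t\|_\infty$. This is the robust regret of van Erven et al. (2021). Every learner is trivially $2T$-robust.

| Symbol | Meaning |
|---|---|
| $\mathrm{top}_n(L)$ | $n$-th largest entry of a list $L$ of nonnegative numbers, or $0$ if $L$ is shorter |
| $\mathcal F_t$ | The past, together with the blind adversary's choices for round $t$ |
| $p_t$ | Law of $A_t$ given $\mathcal F_t$ |
| $e_a$ | Point mass on arm $a$ |
| $(x)_+$ | $\max\{x,0\}$ |

**Table 1: Notation.**

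For $\theta\ge0$, we have $\mathrm{top}_n(L)>\theta$ exactly when at least $n$ entries of $L$ exceed $\theta$. Our theorems use one external result.

**Fact 1** (Audibert & Bubeck, 2010; see Bubeck & Cesa-Bianchi, 2012). *There are a constant $C_0$ and a bandit algorithm INF with the following guarantee. In round $t$, INF computes a distribution $q_t$, draws $J_t\sim q_t$ and observes $z_t(J_t)$. If each $z_t\in[-1,1]^K$ is chosen before $J_t$ is drawn, possibly adaptively and at random, then for every arm $a$,*
$$\mathbb E\sum_{t\le T}\langle q_t-e_a,z_t\rangle\le C_0\sqrt{KT}.$$

## 3. Beacon

Beacon is named after chains of signal towers, in which each fire prompts the next. Its filtering component selects exploratory actions, called *probes*, and a clipping threshold. Its learning component acts in the remaining rounds. The adversary is blind until Theorem 2.

Put
$$\Gamma=\frac{\sqrt{KT}+k}{T}.$$
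We assume $\Gamma\le1/2$, since otherwise the trivial bound $2T$ already gives the upper bound in (1).

### 3.1. Outlier-resilient Filtering Component

**Counting filter.** A first estimate of the scale is
$$\phi_t=\mathrm{top}_{k+1}\big(|Z_1|,\dots,|Z_{t-1}|\big).$$

**Lemma 1** (Observed excess). *Against either adversary, $\phi_t\le G$ for all $t$, and*
$$\sum_{t\in S}(|Z_t|-\phi_t)_+\le(k+1)G.$$

*Proof.* At most $k$ observations exceed $G$ in magnitude, which gives the first claim. For each $\theta\ge0$, at most $k+1$ rounds satisfy $\phi_t\le\theta<|Z_t|$. Integrate this over $\theta\in[0,G]$ and use $|Z_t|\le G$ on $S$. □

This estimate is always safe, but it reacts slowly to arms that are rarely played. The second filter is faster and may be wrong.

**Cascade filter.** Each level $i\ge0$ has a rate $\gamma_i$ and a quorum $n_i$:
$$\gamma_0=\frac\Gamma K,\qquad n_0=1+\lceil22k\gamma_0\rceil,$$
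$$\gamma_{i+1}=4^{n_i}\gamma_0,\qquad n_{i+1}=2^{n_i}+\lceil22k\gamma_{i+1}\rceil.$$
Since $n_i\ge i+1$, we have $\sum_i2^{-n_i}\le1$.

The *probe* $(j,i)$ plays arm $j$ and appends the observed magnitude to a list reserved for the pair $(j,i)$. Let $L_t(j,i)$ be this list at the start of round $t$. Its *claim* about the scale is
$$s_t(j,i)=\mathrm{top}_{n_i}\big(L_t(j,i)\big),\qquad s_t(j,-1)=\infty.$$
A claim at level $i-1$ is checked by probing the same arm at level $i$.

**Definition 3** (Demand). *For $\theta\ge0$, the total probing rate needed to check all claims above $\theta$ is*
$$D_t(\theta)=\sum_{j=1}^K\sum_{i\ge0}\gamma_i\,\mathbf 1\{s_t(j,i-1)>\theta\}.$$

Only finitely many terms are nonzero. The function $D_t$ is nonincreasing and right-continuous, and equals $\Gamma$ for large $\theta$. For fixed $\theta$, it is nondecreasing in $t$.

**Definition 4** (Thresholds). *The trusted scale $\tau_t$ and the clipping threshold $b_t$ are*
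$$\tau_t=\min\{\theta\ge\phi_t:\ D_t(\theta)\le\tfrac12\},\qquad b_t=\min\{\theta\ge\tau_t:\ \tau_tD_t(\theta)\le\Gamma\theta\}.$$

Both sets are closed half-lines that shrink with $t$. Hence both thresholds exist and are nondecreasing.

The first rule trusts a scale once its claims are too strong to be checked further. The second rule handles claims only moderately above $\tau_t$. A probe costs about $\tau_t$, so it can be cheaper to raise the clipping threshold than to check such claims.

The probe $(j,i)$ is *open* in round $t$ if $s_t(j,i-1)>b_t$. Beacon performs at most one probe per round, and selects each open probe $(j,i)$ with probability $\gamma_i$. The total probing probability $\Gamma_t=D_t(b_t)$ satisfies
$$\Gamma_t\le\tfrac12,\qquad\tau_t\Gamma_t\le\Gamma b_t.\tag{2}$$

Let $\sigma$ be the first round with $\tau_t>G$, or $T+1$ if there is none. The event $\{t<\sigma\}$ is determined before round $t$.

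**Lemma 2** (Safety). *Let $W=D_T(G)/\Gamma$. Then $\mathbb EW\le2$ and $\mathbb P(\sigma\le T)\le4\Gamma$. Moreover, $b_t\le GW$ for all $t<\sigma$.*

*Proof.* The event $s_T(j,i)>G$ requires probe $(j,i)$ to be selected in at least $n_i$ outlier rounds. Number the outliers in order of occurrence. Whether round $t$ is the $r$-th outlier is $\mathcal F_t$-measurable, and the probe has conditional probability at most $\gamma_i$. So any $n_i$ specified outliers all receive this probe with probability at most $\gamma_i^{n_i}$. Since $22>8e$, a union bound gives
$$\mathbb P\big(s_T(j,i)>G\big)\le\binom k{n_i}\gamma_i^{n_i}\le\Big(\frac{ek\gamma_i}{n_i}\Big)^{n_i}\le8^{-n_i}.$$
Consequently,
$$\mathbb ED_T(G)\le K\gamma_0+K\sum_{i\ge0}\gamma_{i+1}8^{-n_i}=\Gamma\Big(1+\sum_{i\ge0}2^{-n_i}\Big)\le2\Gamma.$$

If $D_T(G)\le1/2$, then $\tau_t\le G$ for all $t$, because $\phi_t\le G$. Markov's inequality gives $\mathbb P(\sigma\le T)\le4\Gamma$.

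Finally, let $t<\sigma$ and $\theta=GW$. Since $W\ge1$, we have $\theta\ge G\ge\tau_t$. Also $\tau_tD_t(\theta)\le GD_T(G)=\Gamma\theta$. Hence $b_t\le\theta$. □

**Lemma 3** (Liveness). *For every arm $a$ and every $\theta\ge0$,*
$$\mathbb E\,\#\{t:\ b_t\le\theta<|\ell_t(a)|\}\le4\sqrt{KT}+22k\,\Lambda\big(\tfrac{k^2}{KT}\big).$$

*Proof.* Assign each counted round to the least level $i\ge0$ with $s_t(a,i)\le\theta$. This assignment is $\mathcal F_t$-measurable. In a round assigned to $i$ we have $s_t(a,i-1)>\theta\ge b_t$, so probe $(a,i)$ is open. In particular, $\gamma_i\le1/2$ by (2).

In such a round, with probability $\gamma_i$, this probe appends an entry above $\theta$ to its list. After $n_i$ such entries, no further round is assigned to $i$. The expected number of rounds assigned to $i$ is therefore at most $n_i/\gamma_i$. By definition,
$$\frac{n_0}{\gamma_0}\le22k+\frac2{\gamma_0},\qquad\frac{n_{i+1}}{\gamma_{i+1}}\le22k+\frac{2\cdot2^{-n_i}}{\gamma_0}.$$
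If $M$ levels have $\gamma_i\le1/2$, the total is at most $22kM+4/\gamma_0$. Moreover, $1/\gamma_0\le\sqrt{KT}$.

It remains to bound $M$. If $i\ge1$ and $\gamma_i\le1/2$, then $2^{n_{i-1}}\le1/\gamma_0\le T$. Since $n_{r+1}\ge2^{n_r}$ and $n_0\ge k^2/(KT)$,
$$\log^*T\ge1+\log^*n_{i-1}\ge i+\log^*\tfrac{k^2}{KT}.$$
Thus $M\le\Lambda(k^2/(KT))$. □

### 3.2. Scale-aware Learning Component

Let $c_t$ be the vector $\ell_t$ with every entry clipped to $[-b_t,b_t]$. While $b_t=0$, the learning component draws $J_t$ from the uniform distribution $q_t$. Afterwards, let $\beta_t$ be the least integer power of two with $\beta_t\ge b_t$. A fresh copy of INF is started whenever $\beta_t$ changes.

In every round, the current copy draws $J_t\sim q_t$, independently of the probing decision. If no probe is selected, Beacon plays $A_t=J_t$. The copy receives $z_t(J_t)$, where
$$z_t=\frac{\mathbf 1\{\text{no probe in round }t\}}{2\beta_t(1-\Gamma_t)}\,c_t .$$
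This feedback is always available, since it is zero in probing rounds. By (2), $z_t\in[-1,1]^K$.

**Lemma 4** (Regret on clipped losses). *Let $\bar b\ge0$ be an integrable random variable with $b_t\le\bar b$ for all $t<\sigma$. For every arm $a$,*
$$\mathbb E\sum_{t<\sigma}\langle q_t-e_a,c_t\rangle\le8C_0\sqrt{KT}\;\mathbb E\bar b.$$

*Proof.* Rounds with $b_t=0$ contribute nothing. For a power of two $\beta$, the rounds $t<\sigma$ with $\beta_t=\beta$ form an interval $I_\beta$. Membership of $t$ in $I_\beta$ is determined before round $t$.

Condition on the past at the start of $I_\beta$. Apply Fact 1 to its loss vectors, followed by zero vectors. Since $\mathbb E[z_t\mid\mathcal F_t]=c_t/(2\beta)$ on $I_\beta$, we get
$$\mathbb E\sum_{t\in I_\beta}\langle q_t-e_a,c_t\rangle\le2\beta C_0\sqrt{KT}\;\mathbb P(I_\beta\ne\emptyset).$$
The values of $\beta$ with $I_\beta\ne\emptyset$ are distinct powers of two below $2\bar b$, so their sum is at most $4\bar b$. Summing over $\beta$ proves the claim. □

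**Theorem 1** (Blind outliers). *Against blind adversaries, Beacon is $R$-robust with*
$$R=(16C_0+19)\sqrt{KT}+41k\,\Lambda\big(\tfrac{k^2}{KT}\big).$$

*Proof.* By Lemma 2, the rounds $t\ge\sigma$ contribute at most $2GT\cdot4\Gamma$ in expectation. An inlier round $t<\sigma$ has conditional regret
$$\langle p_t-e_a,\ell_t\rangle=\langle p_t-q_t,\ell_t\rangle+\langle q_t,\ell_t-c_t\rangle+\langle q_t-e_a,c_t\rangle+c_t(a)-\ell_t(a).$$

Write $p_t=\pi_t+(1-\Gamma_t)q_t$, where $\pi_t(j)$ is the probability of probing arm $j$. Since $\Gamma_t\le1/2$, we have, entrywise,
$$\pi_t+\Gamma_tq_t\le p_t,\qquad q_t\le2p_t.$$
Put $x_t(j)=(|\ell_t(j)|-\tau_t)_+$. Using (2) and $b_t\ge\tau_t$,
$$\langle p_t-q_t,\ell_t\rangle\le2\Gamma_t\tau_t+\langle\pi_t+\Gamma_tq_t,x_t\rangle\le2\Gamma b_t+\langle p_t,x_t\rangle,$$
$$\langle q_t,\ell_t-c_t\rangle\le\langle q_t,x_t\rangle\le2\langle p_t,x_t\rangle.$$
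Hence
$$\langle p_t-e_a,\ell_t\rangle\le2\Gamma b_t+3\langle p_t,x_t\rangle+\langle q_t-e_a,c_t\rangle+(|\ell_t(a)|-b_t)_+ .$$

We bound the expected sum of each term over the inlier rounds $t<\sigma$.

1. The first term gives at most $4G\Gamma T$, by Lemma 2.
2. The second gives at most $3(k+1)G$. Indeed, $\langle p_t,x_t\rangle$ is the conditional mean of $(|Z_t|-\tau_t)_+$, and $\tau_t\ge\phi_t$, so Lemma 1 applies.
3. Over all $t<\sigma$, the third gives at most $16C_0G\sqrt{KT}$, by Lemma 4 with $\bar b=GW$. Removing the outlier rounds changes the sum by at most $2kGW$, whose mean is at most $4kG$.
4. On inliers, the fourth equals $\int_0^G\mathbf 1\{b_t\le\theta<|\ell_t(a)|\}\,d\theta$. It gives at most $G$ times the bound of Lemma 3.

Add these bounds and use $\Gamma T=\sqrt{KT}+k$ and $\Lambda\ge1$. □

**Remark 1** (Expert advice). Suppose that $N\ge2$ experts each recommend an arm in every round, and regret is measured against an expert. Replace INF by Exp4 (Auer et al., 2002), which satisfies Fact 1 with $\sqrt{KT\ln N}$ in place of $\sqrt{KT}$. Probe each arm at the constant rate $\gamma=\sqrt{\ln(NT)/(KT)}$; the bound below is trivial if $K\gamma>1/2$.

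Keep one list per expert, holding the magnitudes from the probes that hit its recommendation. Let $b_t=\tau_t$ be the maximum of $\phi_t$ and the values $\mathrm{top}_n$ of these lists, with $n=\lceil22k\gamma+\ln(NT)\rceil$. The union bound of Lemma 2 gives $\mathbb P(\sigma\le T)\le N8^{-n}\le1/T$, and the count in Lemma 3 is at most $n/\gamma$. The proof of Theorem 1, with $\Gamma=K\gamma$ and $W=1$, then gives $R=O(\sqrt{KT\ln(NT)}+k)$.

A targeted adversary can concentrate its outliers on rarely played arms, so Lemma 2 fails against it. In that case we keep only the counting filter.

**Theorem 2** (Targeted outliers). $V_{\rm targ}=O\big(\min\{T,\sqrt{(k+1)KT}\}\big)$.

*Proof.* Let $\gamma=\sqrt{(k+1)/(KT)}$. If $K\gamma>1/2$, the trivial bound suffices. Otherwise, probe each arm with probability $\gamma$, set $b_t=\tau_t=\phi_t$, and use the same learning component. By Lemma 1, $b_t\le G$ and $\sigma=T+1$.

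Draw the adversary's coins for round $t$ in advance and include them in $\mathcal F_t$. Let $\ell_t(j)$ be the value it would report if $A_t=j$. Then $\ell_t$ is $\mathcal F_t$-measurable, and Lemma 4 applies with $\bar b=G$.

Put $d_t(j)=|y_t(j)-c_t(j)|$. On outliers, $d_t(A_t)\le2G$. On inliers, $d_t(A_t)=(|Z_t|-\phi_t)_+$. Lemma 1 therefore gives
$$\mathbb E\sum_t\langle p_t,d_t\rangle\le3(k+1)G.$$
Since $q_t+e_a\le(2+1/\gamma)p_t$ entrywise,
$$\langle p_t-e_a,y_t\rangle\le2K\gamma G+\langle q_t-e_a,c_t\rangle+(2+1/\gamma)\langle p_t,d_t\rangle.$$
Sum over all rounds, and add $2kG$ to account for removing the outliers. The learner is $R$-robust with
$$R=2K\gamma T+8C_0\sqrt{KT}+3(k+1)(2+1/\gamma)+2k=O\big(\sqrt{(k+1)KT}\big).\qquad\square$$

## 4. Lower Bounds

Both lower bounds use losses of a small size $\delta$, interrupted by *spikes* of value $-1$. A robustness guarantee holds for every instance, so it also holds on average over a random instance.

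**Theorem 3** (Multiplicative price). $V_{\rm targ}\ge\min\big\{T/8,\ \tfrac14\sqrt{(k+1)(K-1)T}\big\}$.

*Proof.* Take an $R$-robust learner with $0<R<T/8$, and fix $\delta\in(0,1]$.

In the *null instance* there are no outliers, arm 1 always has loss $0$, and all other arms have loss $\delta$. Robustness with $G=\delta$ shows that the other arms are played at most $R$ times in expectation. So for some arm $a\ne1$, the number of plays $N_a$ satisfies $\mathbb EN_a\le R/(K-1)$.

Put
$$\rho=\min\Big\{1,\frac{(k+1)(K-1)}{4R}\Big\}.$$
In the second instance, each round is independently a spike with probability $\rho$, in which case $y_t(a)=-1$. All other losses are unchanged, and $G=1$. The first $k$ times that the learner plays $a$ during a spike, the adversary reports $\delta$.

Run the learner on both instances with the same coins. Let $E$ be the event that, in the null run, $N_a\le T/2$ and at most $k$ plays of $a$ fall on spike rounds. By Markov's inequality, each condition fails with probability at most $1/4$. So $\mathbb P(E)\ge1/2$, and on $E$ the two runs coincide.

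The event $E$ depends only on the null run and on the spikes in the rounds where that run plays $a$. Given these, each remaining round is still a spike with probability $\rho$. The learner thus misses at least $\rho T/4$ spikes in expectation.

A missed spike is an inlier with regret at least $1$ against $a$. Every other inlier has regret at least $-\delta$. Hence $R\ge\rho T/4-\delta T$. As $\delta$ is arbitrary, $R\ge\rho T/4$. This forces $\rho<1$, and then $R^2\ge(k+1)(K-1)T/16$. □

**Theorem 4** (Iterated-logarithm price). *There is a universal $c>0$ such that*
$$V_{\rm blind}\ge c\Big(\sqrt{KT}+k\,\Lambda\big(\tfrac{k^2}T\big)\Big).$$
*This holds even if the adversary must fix all losses and outliers before the first round.*

The full proof is in the supplementary material. It divides time into $m$ phases with about $k/12$ spikes each. If the learner has seen only $w$ spikes before some phase, its history is at most $m^w$ times less likely in an instance whose spikes all fit within the outlier budget. Robustness in that instance limits how much the learner can explore during the phase. The number of spikes it has seen can therefore grow only by about one exponentiation per phase, and meanwhile it misses most of them.

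**Corollary 1** (Minimax values). *We have $V_{\rm targ}=\Theta(\min\{T,\sqrt{(k+1)KT}\})$. The two sides of (1) differ by a factor $O(\log^*K)$. In particular, for every fixed $K$,*
$$V_{\rm blind}=\Theta\big(\sqrt T+k\,\Lambda(k^2/T)\big).$$
*For arbitrary $K$, we have $V_{\rm blind}=\Theta(\sqrt{KT}+k)$ whenever $k\le\sqrt{KT}/\log^*T$ or $k\ge\sqrt{KT\log_2\log_2T}$.*

*Proof.* The first claim combines Theorems 2 and 3. For $x\ge2$ we have $\log^*(x^2)\le1+\log^*x$. Taking $x=\max\{K,k^2/(KT)\}$ gives
$$\Lambda\big(\tfrac{k^2}{KT}\big)\le\Lambda\big(\tfrac{k^2}T\big)+1+\log^*K,$$
which proves the second claim. In the last two regimes, $k\Lambda(k^2/(KT))$ is at most $2\sqrt{KT}$ and $3k$, respectively. □

## 5. Related Work and Concluding Remarks

**Order-statistic filters.** The closest work is that of van Erven et al. (2021), who defined robust regret and filter on the largest gradient norms seen so far. Lemma 1 is a clipping version of their argument. Damaskinos et al. (2018) use the same principle in Byzantine SGD, where a quantile of scalar reports is bounded by an honest report. Barik et al. (2024) and Zhang & Cutkosky (2025) treat outliers on unbounded domains. The online learners in these works receive a gradient in every round, so they never pay to observe a magnitude.

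**Scale-free bandits.** Putta & Agrawal (2022), Hadiji & Stoltz (2023) and Chen & Zhang (2024) adapt to an unknown range without outliers. Clipping at a scale estimated from the past appears in Cutkosky (2019), and Chen & Zhang combine it with forced exploration. The tension between a small scale and rare large rewards underlies a trade-off proved by Hadiji & Stoltz. Theorem 3 adds to it an adversary that hides the first $k$ such rewards.

**Corrupted bandits.** Lykouris et al. (2018) and Gupta et al. (2019) study stochastic bandits with blind corruptions in a known range. Yang et al. (2020) study targeted corruptions of adversarial bandits with a known range and budget. Their bound is additive in the budget, up to factors depending on $K$ and $\log T$. Theorem 3 rules out such a bound when the range is unknown. Altschuler et al. (2019) allow unbounded contamination, but rely on stochastic arms.

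**Escalating sample sizes.** Sample sizes that grow as a tower are used for best-arm identification in $\log^*$ rounds of adaptivity (Agarwal et al., 2017), and our quorums grow in the same way. In our problem adaptivity is unrestricted, and the iterated logarithm appears in the regret itself.

Our guarantees hold in expectation, and the separation in Theorem 4 is asymptotic, as any $\log^*$ separation must be. For a growing number of arms, we leave a factor $O(\log^*K)$ undetermined when $k$ lies between $\sqrt{KT}/\log^*T$ and $\sqrt{KT\log_2\log_2T}$. Beacon keeps the evidence from different arms separate, and it is open whether pooling that evidence removes this factor.

# Supplementary Material

## Analysis of the Blind Lower Bound

*Proof of Theorem 4.* Fix a learner that is $R$-robust against all instances chosen before the first round.

**Two basic bounds.** With $k=0$, the proof of Theorem 3 uses only instances fixed in advance and without outliers. Since $2\le K\le T$, it gives
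$$R\ge\sqrt{KT}/8.\tag{3}$$

Next, take independent uniform signs $\xi_1,\dots,\xi_k$. For $t\le k$, put $\ell_t(1)=\xi_t$ and $\ell_t(j)=-\xi_t$ for $j\ge2$. Later losses are zero. For $a\in\{1,2\}$, apply robustness with comparator $a$, scale $G=1$ and inliers $S_a=\{t:\ell_t(a)\le0\}$. Each round $t\le k$ lies in exactly one of these two sets, where it contributes $\ell_t(A_t)+1$. This has mean $1$, so the two regrets sum to $k$, and
$$R\ge k/2.\tag{4}$$

It remains to prove $R=\Omega(k\Lambda(u))$, where $u=k^2/T$. Put
$$m=\Big\lfloor\frac{\log^*T-\log^*u-2}{3}\Big\rfloor,$$
so that $\Lambda(u)\le3m+5$. If $m<48$, the claim follows from (4). If $k<\log_2T$, it follows from (3). We may thus assume $m\ge48$ and $k\ge\log_2T$, which also gives $k\ge4$ and $R\ge1$. It suffices to derive a contradiction from
$$R+1\le mk/96.\tag{5}$$

**Two readings of the same losses.** Let $\delta=1/T$. Given $X\in\{0,1\}^T$, set $\ell_t(1)=0$ and, for every $j\ge2$,
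$$\ell_t(j)=\begin{cases}\delta&\text{if }X_t=0,\\-1&\text{if }X_t=1.\end{cases}$$
Let $I_t=\mathbf 1\{A_t\ne1\}$.

If $X$ has at most $k$ spikes, we can declare them outliers, take $G=\delta$ and compare with arm 1. This gives
$$\mathbb E\sum_tI_t(1-X_t)\le R.\tag{6}$$
For any $X$, we can instead declare no outliers, take $G=1$ and compare with arm 2. Since $\delta T=1$, this gives
$$\mathbb E\sum_t(1-I_t)X_t\le R+1.\tag{7}$$

**Random instances.** Take $m$ consecutive phases of length $H=\lfloor T/m\rfloor\ge T/(2m)$, with no spikes in any leftover rounds. Put
$$\rho=\frac k{12H}\le\frac{km}{6T}.$$
Since $\log^*u\le\log^*T-2$, we have $u<\log_2T$. Also $m\le\log_2T$. Hence $\rho\le(\log_2T)^{3/2}/(6\sqrt T)\le1/2$.

We consider the following laws, under each of which the $X_t$ are independent.

- Under $P$, spikes have probability $\rho$ in every phase.
- Under $Q_i$, for $1\le i\le m$, spikes have probability $\rho/m$ before phase $i$, probability $\rho$ in phase $i$, and probability $0$ afterwards.

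Let $Y_i$ be the sum of $I_tX_t$ over the first $i$ phases, with $Y_0=0$. This is the number of spikes the learner has seen.

Under $Q_i$, the expected number of spikes is at most $2\rho H=k/6$. By a union bound over sets of $k$ rounds, there are more than $k$ spikes with probability at most
$$\frac{(k/6)^k}{k!}\le(e/6)^k\le2^{-k}\le\frac1T.$$
So (6) gives $\mathbb E_{Q_i}\sum_tI_t(1-X_t)\le R+1$. In every round, $X_t$ is independent of $I_t$. Using (5), we obtain
$$\mathbb E_{Q_i}[Y_i-Y_{i-1}]\le\frac\rho{1-\rho}(R+1)\le\frac{m^2u}4.\tag{8}$$

**Change of measure.** Let $h$ be a history of actions and observations up to the end of phase $i$, and consider the ratio $P(h)/Q_i(h)$. The learner's action probabilities cancel. So do the observations on arm 1 and all observations in phase $i$. Before phase $i$, each observed spike contributes a factor $m$, and each observed value $\delta$ contributes $(1-\rho)/(1-\rho/m)\le1$. Therefore
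$$P(h)\le m^{Y_{i-1}(h)}\,Q_i(h).\tag{9}$$

**The learner sees few spikes.** Define $w_0=\max\{u,m\}$ and $w_i=2^{2^{w_{i-1}}}$. Fix $i$ and write $w=w_{i-1}\ge48$. Since $2^w\ge1+(w+4)\log_2w$,
$$w_i-w\ge w^{w+4}\ge m^3u\,m^w.$$
By (9), Markov's inequality and (8),
$$P(Y_{i-1}\le w,\ Y_i>w_i)\le m^w\,Q_i(Y_i-Y_{i-1}>w_i-w)\le\frac1{4m}.$$
A union bound over the phases gives $P(Y_m>w_m)\le1/4$. Moreover,
$$\log^*w_m=\log^*w_0+2m\le\log^*u+3m\le\log^*T-2,$$
so $w_m<\log_2T\le k$. Under $P$, the learner thus sees fewer than $k$ spikes with probability at least $3/4$.

**The learner misses many spikes.** Under $P$, the number of spikes has mean $\mu=mk/12\ge4k\ge16$ and variance at most $\mu$. By Chebyshev's inequality, it is at least $\mu/2$ with probability at least $3/4$.

With probability at least $1/2$, the learner therefore misses more than $\mu/2-k\ge\mu/4$ spikes. Averaging (7) over $P$ gives
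$$R+1>\mu/8=mk/96,$$
which contradicts (5). □
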